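# Uniform Bahadur Representation for Nonparametric Censored Quantile Regression: Self-Consistent Weights and Non-Smooth Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Xia (2017) studied local polynomial quantile regression for censored data, with redistribution-of-mass weights taken from a smoothed Kaplan–Meier pilot. We take the weights from the local polynomial fits at lower quantile levels instead. The resulting estimator has an almost sure Bahadur representation that is uniform in the covariate, the level and the bandwidth.

The censoring distribution may have atoms and may depend on the covariates in a merely measurable way. It must keep positive mass beyond the quantiles of interest, and its mass below the $u$th quantile must vanish as $u\to0$, both uniformly in the covariate. We assume a design density bounded above and below on a convex set, and weighted smoothness of the conditional quantiles down to level zero.

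If the conditional density satisfies a weighted Lipschitz condition and the bias does not dominate, the remainder is $O\{(\log n/n\delta^p)^{3/4}\}$ for bandwidth $\delta$ and $p$ covariates. At the rate-optimal bandwidth, no estimator approximates the same leading terms to a smaller order uniformly over the model. The asymptotic variance is of Kaplan–Meier type and never exceeds those reported for the two earlier weighting schemes.

*Key words and phrases.* Bahadur representation; local polynomial smoothing; quantile regression; random censoring; redistribution of mass; self-consistency.

## 1 Introduction

Consider a response $T$, a covariate $X\in R^p$ and a censoring variable $C\in(-\infty,\infty]$ that is independent of $T$ given $X$. The data are $n$ independent copies of $(Y,X,d)$, where

$$Y=\min(T,C),\qquad d=I(T\le C).\tag{1}$$

Write $F_0(\cdot|x)$ and $G(\cdot|x)$ for the conditional distribution functions of $T$ and $C$. We wish to estimate the conditional quantile $Q_\tau(x)=\min\{t:F_0(t|x)\ge\tau\}$ and its derivatives in $x$.

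A representation in the sense of Bahadur (1966) reduces the study of such an estimator to that of a sum of independent variables. For local polynomial fits to complete data, Chaudhuri (1991) gave a pointwise version. Kong, Linton and Xia (2010) and Guerre and Sabbah (2012) gave uniform ones. With $\tau_n=(\log n/n\delta^p)^{1/2}$, the benchmark order of the uniform remainder is $\tau_n^{3/2}$.

Under censoring, one route is to invert the conditional Kaplan–Meier (K-M) estimator of Beran (1981). See Dabrowska (1992) and Van Keilegom and Veraverbeke (1998), whose smoothness conditions involve both $F_0$ and $G$. Li and Doss (1995) fitted the hazard by a local linear method. Kong, Linton and Xia (2013) weighted the uncensored observations by an estimate of $1/\{1-G(Y|X)\}$.

The closest work is Kong and Xia (2017), henceforth KX. They followed Efron (1967), Portnoy (2003) and Wang and Wang (2009). A censored observation with $V=F_0(C|X)<\tau$ keeps the mass

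$$(\tau-V)/(1-V),\tag{2}$$

and its remaining mass is moved to $+\infty$. All other observations keep mass one. KX replace $F_0$ by a smoothed K-M pilot with convergence rate $\tilde\tau_n$. Their Theorem 1 has a leading term, a correction for the pilot, and the remainder

$$O_p\big\{\tau_n^{3/2}+\tau_n\tilde\tau_n^{(1-a)/2}(\delta^{pa}\log n)^{-1/2}\big\},\tag{3}$$

where $a\in(0,1)$ reflects the smoothness of the pilot.

We keep the weights (2) but estimate them self-consistently, from the fits at lower levels. Some change of estimator is needed, because the plug-in score has a corner at the true quantile (Remark 1). The change has the following consequences.

- The pilot, its two bandwidths and the correction term disappear. Under a weighted Lipschitz condition on the conditional density, and the restriction on the bias used by KX, the remainder is $O(\tau_n^{3/2})$ almost surely. The bound is also uniform in the bandwidth and covers boundary points.
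- Neither $G$ nor the design density needs to be continuous. Discrete and administrative censoring are covered, subject to the two conditions on $G$ in [A5].
- At the rate-optimal bandwidth, the order $\tau_n^{3/2}$, including its logarithm, cannot be improved uniformly over the model by any estimator with the same leading terms.
- The variance constant is strictly smaller than both constants in Corollary 1 of KX whenever $G(Q_\tau(x)|x)>0$.

The price is that we impose conditions on $Q_u$ down to $u=0$, whereas KX state theirs for a central range of levels. Our conditions hold in the usual location-scale models.

Recursion over levels is an established idea in linear censored quantile regression. It is due to Portnoy (2003) and Peng and Huang (2008), and Peng (2012) wrote self-consistency as an integral equation. Our estimator is a local polynomial version of this construction. For the linear model, Huang (2010) proved weak convergence when $C$ has a continuous bounded density. Volgushev, Wagener and Dette (2014) and He, Pan, Tan and Zhou (2022) obtained Bahadur representations under smoothness conditions, for recursions that start at a level below which there is no censoring. The main new steps here are Lemmas A.2, A.4 and A.5. They control the start of the recursion and linearize it without differentiating $G$.

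Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 states the main results, and Section 5 applies them to weighted averages of the quantile function. All proofs of numbered results are in the Appendix.

## 2 The estimation method

Fix a degree $k\ge0$. Let $A$ be the set of multi-indices $\mathbf j$ with $|\mathbf j|\le k$, and let $n(A)$ be its size. Put $\mu(z)=[z^{\mathbf j},\mathbf j\in A]$, with first entry one. For a point $x$, a kernel $K$ and a bandwidth $\delta$, write

$$K_i=K\Big(\frac{X_i-x}{\delta}\Big),\qquad Z_i=\mu\Big(\frac{X_i-x}{\delta}\Big),\qquad \beta_{n\tau}(x)=\big[\delta^{|\mathbf j|}D^{\mathbf j}Q_\tau(x)/\mathbf j!,\ \mathbf j\in A\big].$$

The starting point is the identity

$$\frac{(\tau-v)_+}{1-v}=(1-\tau)\int_0^\tau\frac{I(v\le u)}{(1-u)^2}\,du,\qquad 0\le v<1.\tag{4}$$

For a censored observation, $V_i\le u$ means that $Y_i\le Q_u(X_i)$. The weight at level $\tau$ therefore depends only on the quantile curves below that level.

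Choose a mesh $\eta>0$ and set $\hat Q_u\equiv-\infty$ for $u<\eta$. Define

$$\hat w_i(\tau)=(1-\tau)\int_0^\tau\frac{I\{Y_i\le\hat Q_u(X_i)\}}{(1-u)^2}\,du.\tag{5}$$

At the grid points $\tau=\eta,2\eta,\ldots$ in turn, let $\hat\beta_{n\tau}(x)$ be any minimizer of the convex function

$$\sum_{i=1}^nK_i\Big[d_i\,\rho_\tau(Y_i-Z_i^\top\beta)+(1-d_i)\{\hat w_i(\tau)-\tau\}Z_i^\top\beta\Big],\tag{6}$$

where $\rho_\tau(z)=z\{\tau-I(z<0)\}$. For $\tau\le u<\tau+\eta$, put

$$\hat\beta_{nu}(x)=\hat\beta_{n\tau}(x),\qquad \hat Q_u(x')=\mu\{(x'-x)/\delta\}^\top\hat\beta_{n\tau}(x).$$

If (6) has no minimizer, put $\hat Q_u\equiv-\infty$ on this cell and continue.

Each step is a linear program. The second term of (6) places the mass $\hat w_i(\tau)$ of a censored observation below the fit and the rest above it. Without censoring, (6) is the usual local polynomial criterion. The mesh $\eta=(n\delta^p)^{-3/4}$ is admissible in all the results below.

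## 3 Notations and assumptions

Fix $0<\bar\tau<\tau^\dagger<1$, $M\ge1$, $\gamma\in(0,1]$ and $s>0$. Let $k$ be the largest integer strictly below $s$. The conditions below are imposed for all $x,x'\in\mathcal D$ and $0<u\le\tau^\dagger$.

**[A1]** The support $\mathcal D$ of $X$ is compact and convex with nonempty interior. On $\mathcal D$, the density of $X$ satisfies $M^{-1}\le f_X\le M$.

**[A2]** $K$ is a Lipschitz probability density that vanishes outside the unit ball, and $K(0)>0$.

**[A3]** $F_0(\cdot|x)$ is continuous, and $\partial Q_u(x)/\partial u=1/\phi_u(x)$ exists with $0<\phi_u(x)<\infty$. Thus $\phi_u(x)$ is the conditional density of $T$ at $Q_u(x)$. Moreover,

$$\phi_u(x)\le M\phi_u(x'),\qquad \Big|\log\frac{\phi_u(x)}{\phi_{u'}(x)}\Big|\le M\Big(\frac{u-u'}{u}\Big)^\gamma\quad\text{for } u/2\le u'\le u.$$

**[A4]** $Q_u(\cdot)$ has partial derivatives up to order $k$. Its Taylor polynomial $Q_{nu}(\cdot,x)$ of degree $k$ at $x$ satisfies

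$$\phi_u(x)\,|Q_u(x')-Q_{nu}(x',x)|\le Mu^{1/3}\|x'-x\|^s.$$

**[A5]** $G(Q_{\tau^\dagger}(x)|x)\le1-M^{-1}$, and $G(Q_u(x)|x)\le\omega(u)$ for a nondecreasing function $\omega$ with $\omega(0+)=0$.

We call $p,s,\gamma,M,\bar\tau,\tau^\dagger,\omega,K$ and $\mathcal D$ the *model constants*.

With $\gamma=1$, the last part of [A3] is a left-tail condition of the type used by Csörgő and Révész (1978). Suppose that $T=m(X)+\sigma(X)\epsilon$, where $m$ and $\sigma>0$ are Hölder smooth of order $s$ and $\epsilon$ is independent of $X$. Then [A3] and [A4] hold with $\gamma=1$ for normal, logistic, Gumbel and Student errors. Apart from conditional independence, [A5] is the only restriction on censoring, and no rate is required of $\omega$.

Put $V_i=F_0(C_i|X_i)$ and $\bar G_x(u)=P(V>u|X=x)$. For $0<u<\tau^\dagger$ we have $\bar G_x(u)=1-G(Q_u(x)|x)$. Let $\lambda_u(x)=\phi_u(x)/(1-u)$ be the hazard rate at $Q_u(x)$. Define the score

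$$m_i(u)=\frac1{1-u}\Big[d_iI\{Y_i\le Q_u(X_i)\}+(1-d_i)\frac{(u-V_i)_+}{1-V_i}-u\Big].\tag{7}$$

Given $X_i$ and $V_i=v$, the bracket has mean $u\wedge v+(u-v)_+-u=0$.

For fixed $x$ and $\delta$, write $Z=\mu\{(X-x)/\delta\}$ and

$$\langle h\rangle=\delta^{-p}E\big[K\{(X-x)/\delta\}\,h\big],\qquad \langle h\rangle_n=(n\delta^p)^{-1}\sum_iK_ih_i .$$

The expectation is over a new copy of $(X,T,C)$, with anything computed from the sample held fixed. For a function $\Delta:(0,\bar\tau]\to R^{n(A)}$, let

$$(\mathcal V_x\Delta)(\tau)=\big\langle\lambda_{V\wedge\tau}(X)\,ZZ^\top\Delta(V\wedge\tau)\big\rangle.\tag{8}$$

This operator takes the place of the Hessian matrix in the uncensored problem. The approximation error enters through

$$b_x(\tau)=\big\langle\lambda_{V\wedge\tau}(X)\,Z\,\{Q_{V\wedge\tau}(X)-Z^\top\beta_{n,V\wedge\tau}(x)\}\big\rangle.\tag{9}$$

Finally, let $\Sigma=\int K\mu\mu^\top$ and $\tilde\Sigma=\int K^2\mu\mu^\top$.

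## 4 Convergence rate and asymptotic representation

We begin with the invertibility of (8).

**Lemma 1.** *Suppose [A1]–[A5] hold, $x\in\mathcal D$ and $\delta\le1$. For each bounded measurable function $y$, the equation $\mathcal V_x\Delta=y$ has a unique measurable solution $\Delta=\mathcal V_x^{-1}y$ for which $\phi_u(x)\Delta(u)$ is bounded. It satisfies*

$$\phi_\tau(x)\|\Delta(\tau)\|\le c\sup_{u\le\tau}\|y(u)\|,$$

*where $c$ depends only on the model constants. The same holds on every interval $(0,\bar u]\subset(0,\bar\tau]$.*

Let

$$r_n=\tau_n+\delta^s,\qquad \kappa_n=r_n^{(1+2\gamma)/(1+\gamma)},$$

so that $\kappa_n=r_n^{3/2}$ when $\gamma=1$.

**Theorem 1.** *Suppose [A1]–[A5] hold. There are $c_0,r_0>0$, depending only on the model constants, such that for each $n\ge3$ the following holds with probability at least $1-n^{-2}$. For all $x\in\mathcal D$, all $\delta$ with $r_n\le r_0$, all $\eta\in(0,\kappa_n]$ and all $\tau\in[c_0\kappa_n,\bar\tau]$, the estimator exists and, whichever minimizers are chosen,*

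$$\hat\beta_{n\tau}(x)-\beta_{n\tau}(x)=(\mathcal V_x^{-1}b_x)(\tau)-\frac1{n\delta^p}\sum_{i=1}^nK_i\,\mathcal V_x^{-1}[Z_im_i](\tau)+R_n(x|\tau),\tag{10}$$

*where*

$$\phi_\tau(x)\,\|R_n(x|\tau)\|\le c_0\kappa_n.\tag{11}$$

*In addition, $\phi_\tau(x)\|(\mathcal V_x^{-1}b_x)(\tau)\|\le c_0\delta^s$ and $\phi_\tau(x)\|\hat\beta_{n\tau}(x)-\beta_{n\tau}(x)\|\le c_0r_n$.*

For a fixed bandwidth, the first term in (10) is a deterministic bias and the second is a sum of independent centered vectors. By [A3], $\phi_\tau(x)$ is bounded away from zero on $[\tau^*,\bar\tau]\times\mathcal D$ for every $\tau^*>0$. Suppose that $\gamma=1$, $\tau_n\to0$ and, as in KX, $\delta^s=O(\tau_n)$. The Borel–Cantelli lemma then gives

$$\sup_{x\in\mathcal D}\ \sup_{\tau^*\le\tau\le\bar\tau}\|R_n(x|\tau)\|=O\Big\{\Big(\frac{\log n}{n\delta^p}\Big)^{3/4}\Big\}\quad\text{almost surely.}$$

Kiefer (1967) showed that the exponent $3/4$ is exact for the sample quantile. The next result concerns all estimators and includes the logarithm.

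**Theorem 2.** *Let $\mathcal D=[0,1]^p$, $\bar\tau\ge1/2$ and $\delta=(\log n/n)^{1/(2s+p)}$, and let $K$ satisfy [A2]. Let $\mathcal P$ be the class of laws satisfying [A1] and [A3]–[A5] with $\gamma=1$, a given $\omega$ and a sufficiently large fixed $M$. For an arbitrary estimator $\tilde\beta(x)$, let $\tilde R_n(x)$ be the remainder in (10) at $\tau=1/2$ when $\tilde\beta(x)$ replaces $\hat\beta_{n\tau}(x)$. Then there is $\epsilon>0$ such that*

$$\sup_{\tilde\beta}\ \inf_{P\in\mathcal P}\ P\Big\{\sup_{x\in\mathcal D}\phi_{1/2}(x)\|\tilde R_n(x)\|\le\epsilon\tau_n^{3/2}\Big\}\to0 .$$

Although (10) involves an operator, the limiting variance is explicit. Call an interior point of $\mathcal D$ *regular* if it is a Lebesgue point of $f_X$ and of $x\mapsto\bar G_x(u)$ for a dense set of $u\in(0,\tau^\dagger)$. Almost every point is regular, as is every interior point at which these functions are continuous.

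**Corollary 1.** *Suppose [A1]–[A5] hold, $r_n\to0$, $n\delta^p\kappa_n^2\to0$ and $\eta\le\kappa_n$. For every regular $x$ and every $\tau\in(0,\bar\tau]$,*

$$\sqrt{n\delta^p}\,\big\{\hat\beta_{n\tau}(x)-\beta_{n\tau}(x)-(\mathcal V_x^{-1}b_x)(\tau)\big\}\ \xrightarrow{d}\ N\Big(0,\ \frac{v_\tau(x)}{f_X(x)\phi_\tau(x)^2}\,\Sigma^{-1}\tilde\Sigma\Sigma^{-1}\Big),$$

*where*

$$v_\tau(x)=(1-\tau)^2\int_0^\tau\frac{du}{(1-u)^2\,\bar G_x(u)}.$$

For $\gamma=1$, the bandwidth conditions amount to $n\delta^p/\log^3n\to\infty$ and $n\delta^{p+3s}\to0$.

The constant $v_\tau(x)$ is the asymptotic variance at $Q_\tau(x)$ of the K-M estimator for a sample drawn at covariate value $x$. After an integration by parts, the constant reported in Corollary 1 of KX for their estimator is

$$v^{KX}=\frac{(1-\tau)^2}{\bar G_x(\tau)^2}\int_0^\tau\frac{\bar G_x(u)}{(1-u)^2}\,du .$$

Their constant for inverse probability weighting is

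$$v^{IPW}=E\Big[\frac{\{\tau-I(T\le Q_\tau(x))\}^2}{1-G(T|x)}\,\Big|\,X=x\Big].$$

Since $\bar G_x$ is nonincreasing,

$$v_\tau(x)\le\frac{\tau(1-\tau)}{\bar G_x(\tau)}\le v^{KX},\qquad v_\tau(x)\le(1-\tau)^2\int_0^\tau\frac{du}{\bar G_x(u)}+\frac{\tau^2(1-\tau)}{\bar G_x(\tau)}\le v^{IPW}.$$

The second chain uses $(1-\tau)^2\int_0^\tau\{(1-u)^{-2}-1\}du=\tau^2(1-\tau)$. Because $\bar G_x(0+)=1$, the first inequality in each chain is strict when $\bar G_x(\tau)<1$.

**Remark 1.** We explain why we do not simply sharpen (3) for the plug-in estimator. Let $w$ be the weight of KX computed from the true $F_0$, and suppose that $T$ and $C$ have continuous conditional densities $f_0$ and $g$. Suppressing $X$, direct integration gives

$$E\{wI(Y\le q)-\tau\}=\{1-G(q)\}\{F_0(q)-\tau\}+(1-\tau)\{G(q)-G(Q_\tau)\}_+ .$$

At $q=Q_\tau$ the left derivative is $(1-G)f_0$, which is the one used by KX. The right derivative is larger by $(1-\tau)g$.

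Take $k=0$, $X$ uniform on $[0,1]^p$ and independent of $(T,C)$, $x$ interior and $g(Q_\tau)>0$. Let $N=n\delta^p$, and let the pilot have uniform error $o_p(N^{-1/2})$. The plug-in weights then differ from the true ones by $o_p(N^{-1/2})$, except for a fraction $o_p(N^{-1/2})$ of the local observations, whose $V_i$ are close to $\tau$. By Chebyshev's inequality, the normalized score at $Q_\tau+z/\sqrt N$ is an asymptotically centered normal variable plus $(1-G)f_0z+(1-\tau)gz_++o_p(1)$.

The score is monotone in $z$. The limit of the estimator is therefore a normal variable scaled differently on the two half-lines. In this case the representation of KX, which would give a normal limit, cannot hold as stated. None of our theorems relies on their results.

**Remark 2.** The event in Theorem 1 does not depend on $\delta$. Hence (10) and (11) remain valid for a bandwidth chosen from the data, separately at each $x$, within the stated range.

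**Remark 3.** For $\gamma<1$ the remainder is still $o(r_n)$, but we do not claim that its order is sharp.

## 5 Application to weighted averages of the quantile function

A uniform remainder can be integrated over $x$. For a bounded measurable function $\psi$, consider $\theta_\tau=\int_{\mathcal D}\psi(x)Q_\tau(x)\,dx$. Examples are contrasts between regions of the covariate space and coefficients of $Q_\tau$ in a bounded orthogonal basis. Let $\hat\theta_\tau$ be obtained by replacing $Q_\tau(x)$ with the first entry of a measurable version of $\hat\beta_{n\tau}(x)$.

**Corollary 2.** *Suppose [A1]–[A5] hold with $\gamma=1$ and $s>3p/2$. Let $n\delta^{2s}\to0$, $n\delta^{3p}/\log^3n\to\infty$ and $\eta\le\kappa_n$. Then, for each $\tau\in(0,\bar\tau]$,*

$$\sqrt n(\hat\theta_\tau-\theta_\tau)\xrightarrow{d}N\Big(0,\ \int_{\mathcal D}\frac{\psi(x)^2v_\tau(x)}{f_X(x)\phi_\tau(x)^2}\,dx\Big).$$

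Thus the root-$n$ rate is attained without estimating $G$ and without any smoothness of $G$ or $f_X$.

## Appendix: Proofs

### A.1 Preliminaries

Fix $x$, $\delta\le1$ and $\eta$. Statements about $X$ are meant for every $X\in\mathcal D$ with $\|X-x\|\le\delta$. We write $r,\kappa,\hat\beta_u,\beta_u,\mathcal V,b$ for $r_n,\kappa_n,\hat\beta_{nu}(x),\beta_{nu}(x),\mathcal V_x,b_x$. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model constants.

By [A1] and [A2], $\langle1\rangle\asymp1$. The zero set of a nonzero polynomial is Lebesgue null. Together with the compactness of the unit sphere and the bound $f_X\le M$, this gives

$$\vartheta(\epsilon):=\sup_{x,\ \delta\le1,\ \|y\|=1}\langle I(|Z^\top y|\le\epsilon)\rangle\to0\quad\text{as }\epsilon\to0.\tag{A.1}$$

In particular, the eigenvalues of $\langle ZZ^\top\rangle$ are $\asymp1$.

Choose $\epsilon_0\in(0,1/4]$ with $(1+\epsilon_0)\bar\tau<\tau^\dagger$. For $u\le\bar\tau$ and $|h|\le\epsilon_0u$, [A3] gives

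$$\phi_{u+h}(X)\asymp\phi_u(x),\qquad \phi_u(X)\{Q_{u+h}(X)-Q_u(X)\}=h+O\{|h|(|h|/u)^\gamma\}.\tag{A.2}$$

If $\pi=F_0(q|X)$, conditional independence gives

$$\begin{aligned}P(Y\le q,d=1|X)&=E(\pi\wedge V|X)=\int_0^\pi\bar G_X,\\ P(Y\le q,d=0|X)&\le E\{(1-V)I(V\le\pi)|X\}.\end{aligned}\tag{A.3}$$

When $0<\pi<\tau^\dagger$, we have $q=Q_\pi(X)$ and the second line is an equality. By [A5], $\bar G_X\ge M^{-1}$ on $(-\infty,\tau^\dagger)$, and $V>0$ almost surely.

**Proof of Lemma 1.** Put $D(u)=\phi_u(x)\Delta(u)$. The equation becomes

$$\Big\langle I(V\ge\tau)\frac{\lambda_\tau(X)}{\phi_\tau(x)}ZZ^\top\Big\rangle D(\tau)+\Big\langle I(V<\tau)\frac{\lambda_V(X)}{\phi_V(x)}ZZ^\top D(V)\Big\rangle=y(\tau).$$

The first matrix has eigenvalues $\asymp1$. Multiplying by its inverse gives $D+\mathcal KD=\tilde y$, where $\|\tilde y\|\lesssim\|y\|$ pointwise and $\|\mathcal KD(\tau)\|\lesssim\langle I(V<\tau)\|D(V)\|\rangle$.

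For any finite measure, the set $\{v_1<\dots<v_j\}$ carries at most a fraction $1/j!$ of the $j$-fold product measure. Hence $\|\mathcal K^jD(\tau)\|\le(c^j/j!)\sup_{u\le\tau}\|D(u)\|$. The Neumann series now gives existence, uniqueness and the bound. ∎

By a *curve* we mean a polynomial of degree at most $k$, one of the functions $Q_u$, or one of the constants $\pm\infty$.

**Lemma A.1.** *With probability at least $1-n^{-2}$, both of the following hold.*

*(i) No polynomial of degree at most $k$ interpolates more than $n(A)$ of the points $(X_i,T_i)$.*

*(ii) For all $x\in\mathcal D$, $\delta\in[1/n,1]$, $j\in\{0,1\}$ and curves $q,q'$, the function $h=I(d=j)[I\{Y\le q(X)\}-I\{Y\le q'(X)\}]$ satisfies*

$$\|\langle Zh\rangle_n-\langle Zh\rangle\|\lesssim\tau_n\big(\langle|h|\rangle^{1/2}+\tau_n\big).\tag{A.4}$$

*Proof.* Given the covariates, interpolating $n(A)+1$ points confines their responses to a proper linear subspace. This has probability zero, because the responses are independent and have no atoms. This proves (i).

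For (ii) we use two standard inequalities. Let $\mathcal F$ be a suitably measurable class of functions bounded by one, with $Ef^2\le\sigma^2\le1$. Suppose its $L^2$ covering numbers are at most $(a/\epsilon)^\nu$ for every finitely supported probability measure, where $a\ge e$ and $\nu\ge1$. Let $\Xi=\sup_{\mathcal F}|n^{-1}\sum_if_i-Ef|$. Then

$$E\,\Xi\lesssim\sigma\{\nu\log(a/\sigma)/n\}^{1/2}+\nu\log(a/\sigma)/n$$

by Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). With probability at least $1-e^{-t}$, we also have $\Xi\lesssim E\,\Xi+\sigma(t/n)^{1/2}+t/n$ (Bousquet, 2002).

The entries of $K\{(X-x)/\delta\}Z$ are bounded and Lipschitz in $(x,\delta)$, with a Lipschitz constant that is polynomial in $n$. The sets $\{Y\le q(X)\}$ form a VC class, since the polynomials form a finite-dimensional space and the $Q_u$ are ordered. After scaling by a constant, the entries of $K\{(X-x)/\delta\}Zh$ therefore satisfy the covering condition with $a=O(n)$ and $\nu=O(1)$. Their second moments are $O(\delta^p\langle|h|\rangle)$.

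Apply the two inequalities, with $t$ a multiple of $\log n$, for each of the $O(\log n)$ dyadic values of $\sigma^2$ between $\log n/n$ and one. A union bound and division by $\delta^p$ give (A.4). ∎

The rest of the proof of Theorem 1 is deterministic and takes place on this event. We take $r_0\le1$, so that $\delta\in[1/n,1]$ and

$$\tau_n^2\le r^2\le r^{3/2}\le\kappa\le r.$$

For $h\ge0$ as in the lemma, the first coordinate of (A.4) shows that $\langle h\rangle_n+\tau_n^2\asymp\langle h\rangle+\tau_n^2$. In particular, $\langle1\rangle_n\lesssim1$.

Let $S(u)=(1-u)\langle Zm(u)\rangle_n$. By (4), (7) and (A.4), $S(u)$ is the centered version of $\langle ZdI(Y\le Q_u)\rangle_n$ plus a function that vanishes at zero and has Lipschitz constant $O(\tau_n)$. Therefore, for $u,t\le\bar\tau$,

$$\|S(u)\|\lesssim\tau_n(u^{1/2}+\tau_n),\qquad\|S(t)-S(u)\|\lesssim\tau_n(|t-u|^{1/2}+\tau_n).\tag{A.5}$$

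A subgradient of (6), divided by $n\delta^p$, is

$$g_\tau(\beta)=\big\langle Z\{dI(Y\le Z^\top\beta)+(1-d)\hat w(\tau)-\tau\}\big\rangle_n .$$

By Lemma A.1(i), it is $O(1/n\delta^p)$ at a minimizer. The weights (5) are Lipschitz on $[0,\bar\tau]$ with constant $O(1)$. Hence, whenever a minimizer exists at the grid point $u$,

$$\|g_\tau(\hat\beta_u)\|\lesssim\kappa\qquad\text{for } u\le\tau\le(u+\eta)\wedge\bar\tau.\tag{A.6}$$

With $h_u=(1-d)\{I(Y\le\hat Q_u)-I(Y\le Q_u)\}$, identity (4) gives

$$g_\tau(\beta)=S(\tau)+\big\langle Zd\{I(Y\le Z^\top\beta)-I(Y\le Q_\tau)\}\big\rangle_n+(1-\tau)\int_0^\tau\frac{\langle Zh_u\rangle_n}{(1-u)^2}\,du.\tag{A.7}$$

### A.2 Starting the recursion

We use three constants, chosen in this order: $B$ large, then $L$ large given $B$, and then $r_0$ small given both. The notation $O_B$ and $\lesssim_B$ allows dependence on $B$. *No implied constant depends on $L$.*

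Let $u_*$ be the first grid point that is at least $L\kappa$, so that $u_*\le(L+1)\kappa$. Put

$$\alpha=\frac{\gamma}{1+2\gamma}\le\frac13,\qquad\zeta(u)=ru^\alpha,\qquad\varepsilon_u=(\kappa/u)^\alpha .$$

Since $r=\kappa^{1-\alpha}$, for $u\ge u_*$ we have

$$\varepsilon_u\le L^{-\alpha},\qquad\varepsilon_u\zeta(u)=\kappa,\qquad\zeta(u)/u=\varepsilon_u^{1+1/\gamma}.\tag{A.8}$$

We take $L$ so large that $6B\zeta(u)\le\epsilon_0u$ for $u\ge u_*$. For such $u$ and $|h|\le6B\zeta(u)$, the error in (A.2) is then $O_B(\kappa)$.

The first lemma shows that the fits below $u_*$ have little effect on the weights, even if they are inaccurate.

**Lemma A.2.** $\int_0^{u_*}\langle|h_u|\rangle_n\,du\le\kappa$.

*Proof.* Let $u<u_*$, suppose that $\hat Q_u\not\equiv-\infty$, and put $\pi=F_0(\hat Q_u(X)|X)$. Since $\hat w\ge0$, the first coordinate of (A.6) gives $\langle dI(Y\le\hat Q_u)\rangle_n\lesssim u_*$. By (A.3) and (A.4), $\langle\pi\wedge\bar\tau\rangle\lesssim u_*$. Hence $\langle I(\pi>u_*^{1/2})\rangle\lesssim u_*^{1/2}$.

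Using (A.3), [A5] and (A.4) again, we obtain

$$\langle(1-d)I(Y\le\hat Q_u)\rangle_n\lesssim u_*^{1/2}+\omega(u_*^{1/2}).$$

This bound is trivial if $\hat Q_u\equiv-\infty$, and it also holds with $Q_u$ in place of $\hat Q_u$. The integral is therefore $O[(L+1)\kappa\{u_*^{1/2}+\omega(u_*^{1/2})\}]$, which is at most $\kappa$ when $r_0$ is small. ∎

The next lemma is the usual convexity argument; see Pollard (1991).

**Lemma A.3.** *There is $\epsilon_1>0$, depending only on the model constants, with the following property. Let $\tau\le\bar\tau$ be a grid point. Suppose that $|F_0(Z^\top\beta^\circ|X)-\tau|\le\epsilon_0\tau/2$ and $\|g_\tau(\beta^\circ)\|\le y$, where $\kappa\le y\le\epsilon_1\tau$. Then (6) has a minimizer, and every minimizer satisfies*

$$|F_0(Z^\top\hat\beta_\tau|X)-F_0(Z^\top\beta^\circ|X)|\lesssim y.$$

*Proof.* Consider $\beta=\beta^\circ+\theta/\phi_\tau(x)$ with $\|\theta\|\le c_1y$, where $c_1\ge1$. If $c_1\epsilon_1$ is small, (A.2) shows that $Z^\top\beta$ lies between $Q_{(1-\epsilon_0)\tau}(X)$ and $Q_{(1+\epsilon_0)\tau}(X)$. On this interval the conditional density of $T$ is $\asymp\phi_\tau(x)$. By (A.3) and (A.4), there is $c>0$, not depending on $c_1$, such that

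$$\theta^\top g_\tau(\beta)\ge\|\theta\|\big\{c\|\theta\|-y-O(\tau_n\|\theta\|^{1/2}+\tau_n^2)\big\}.$$

On the sphere $\|\theta\|=c_1y$ we have $\tau_n\le r^{1/4}\kappa^{1/2}\le r^{1/4}\|\theta\|^{1/2}$. The right side is thus positive there if $c_1$ is large and $r_0$ is small. By convexity a minimizer exists, and all minimizers lie in the ball. The bound on the density completes the proof. ∎

### A.3 Linearization without smoothness of $G$

We measure the error of the fit on the probability scale. For $u\ge u_*$, let

$$\ell_u=F_0(\hat Q_u(X)|X),\qquad e_u=\ell_u-u.$$

For $u<u_*$, put $\ell_u=u$ and $e_u=0$. For $\bar u\in[u_*,\bar\tau]$, consider the hypothesis

> $H(\bar u)$: minimizers exist at all grid points in $[u_*,\bar u]$, and $|e_u|\le B\zeta(u)$ for all $u\le\bar u$ and all $X$.

It is assumed throughout this subsection and verified in the next. For $v\in[0,1]$, define

$$J_\tau(v)=(1-\tau)(1-v)\int_0^\tau\frac{I(v\le\ell_u)}{(1-u)^2}\,du,\qquad\chi_\tau(v)=\ell_\tau\wedge v-\tau+J_\tau(v).$$

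Evaluate (A.7) at $\hat\beta_\tau$, and use Lemma A.2 to discard the integral over $(0,u_*)$. By (A.3),

$$\big\langle d\,|I(Y\le\hat Q_\tau)-I(Y\le Q_\tau)|\big\rangle\lesssim Br,\qquad \int_{u_*}^\tau\langle|h_u|\rangle\,du\le\Big\langle\int I(|V-u|\le Br)\,du\Big\rangle\lesssim Br.$$

By (A.4) and the Cauchy–Schwarz inequality, replacing $\langle\cdot\rangle_n$ by $\langle\cdot\rangle$ in the last two terms of (A.7) costs $O_B(\tau_nr^{1/2})=O_B(\kappa)$. Together with (4), (A.3) and (A.6), this gives

$$S(\tau)+\langle Z\chi_\tau(V)\rangle=O_B(\kappa),\qquad u_*\le\tau\le\bar u.\tag{A.9}$$

The key step is that $e_u$ is almost constant over intervals whose length is comparable to the bound $B\zeta(u)$.

**Lemma A.4.** *Let $u\in[u_*,\bar u]$ and $\mathcal I=[u,\{u+4B\zeta(u)\}\wedge\bar u]$. Then $|e_t-e_u|\lesssim_B\kappa$ for all $t\in\mathcal I$ and all $X$.*

*Proof. Step 1: an equation for the increments.* The indicators $I(v\le\ell_t)$ and $I(v\le t)$ differ only if $|t-v|\le Br$. Hence $J_t(v)=(t-v)_++O_B(r)$ by (4). Treating the cases $v\le\ell_t$ and $v>\ell_t$ separately, we obtain, for almost every $t$,

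$$\frac{\partial J_t(v)}{\partial t}=\frac{(1-v)I(v\le\ell_t)-J_t(v)}{1-t}=I(v\le\ell_t)+O_B(r).$$

Subtract (A.9) at $u$ from (A.9) at $t\in\mathcal I$, and use (A.5). The result is

$$\Big\langle Z\int_{\ell_u}^{\ell_t}\bar G_X\Big\rangle=\Gamma_t+O_B(\kappa),\qquad\text{where }\ \Gamma_t=\int_u^t\langle Z\bar G_X(\ell_{t'})\rangle\,dt'.\tag{A.10}$$

*Step 2: reduction to polynomials.* Let $\nu=\phi_u(X)/\phi_u(x)\asymp1$ and $y_t=\phi_u(x)(\hat\beta_t-\hat\beta_u)$. We have $\hat Q_t(X)=Q_{\ell_t}(X)$ and $|\ell_t-u|\le6B\zeta(u)$. Thus (A.2) gives

$$\ell_t=\ell_u+\nu Z^\top y_t+O_B(\kappa).\tag{A.11}$$

Next put $h=u\varepsilon_u^{1/\gamma}$ and $a=\phi_u(x)(\beta_u-\beta_{u-h})/h$. For large $L$ we have $h\le\epsilon_0u$. By (A.2), [A4] and (A.8),

$$\nu Z^\top a=1+O\{(h/u)^\gamma+\zeta(u)/h\}=1+O(\varepsilon_u).\tag{A.12}$$

*Step 3: a Lipschitz approximation of the path.* For $z\in R$ and $y\in R^{n(A)}$, define

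$$\tilde G_X(z)=\frac1\kappa\int_z^{z+\kappa}\max(\bar G_X,M^{-1}),\qquad\Theta(y)=\Big\langle Z\int_{\ell_u}^{\ell_u+\nu Z^\top y}\tilde G_X\Big\rangle .$$

The Jacobian $\Theta'(y)=\langle\nu ZZ^\top\tilde G_X(\ell_u+\nu Z^\top y)\rangle$ is continuous and symmetric, with eigenvalues $\asymp1$ for every $y$. So $\Theta$ is the gradient of a strongly convex function. It is a $C^1$ diffeomorphism of $R^{n(A)}$, and both $\Theta$ and its inverse have Lipschitz constants $O(1)$. Set

$$\tilde y_t=\Theta^{-1}(\Gamma_t),\qquad\tilde\ell_t=\ell_u+\nu Z^\top\tilde y_t .$$

These are Lipschitz functions of $t$, and $\tilde\ell_u=\ell_u$.

Averaging a function with values in $[0,1]$ over a length $\kappa$ changes its integral over any interval by at most $\kappa$. Therefore (A.10) and (A.11) give $\Theta(y_t)=\Gamma_t+O_B(\kappa)$. It follows that $\|y_t-\tilde y_t\|\lesssim_B\kappa$. Hence $|\tilde\ell_t-\ell_t|\le c_B\kappa$ for some $c_B\ge1$ with $c_B=O_B(1)$.

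Define

$$E_t=\{|V-\tilde\ell_t|\le c_B\kappa\},\qquad\sigma_t=\langle I(E_t)\rangle .$$

Then $|\tilde G_X(\tilde\ell_t)-\bar G_X(\ell_t)|\le P(E_t|X)$. Differentiating $\Theta(\tilde y_t)=\Gamma_t$ and using (A.12), we find that

$$\Theta'(\tilde y_t)\Big(\frac{d\tilde y_t}{dt}-a\Big)=\big\langle Z\{\bar G_X(\ell_t)-\tilde G_X(\tilde\ell_t)\,\nu Z^\top a\}\big\rangle=O(\sigma_t+\varepsilon_u).$$

Consequently there is $c_2=O(1)$ such that, for almost every $t\in\mathcal I$ and all $X$,

$$|d\tilde\ell_t/dt-1|\le c_2(\sigma_t+\varepsilon_u).\tag{A.13}$$

*Step 4: $\sigma_t$ is rarely large.* Let $\mathcal B=\{t\in\mathcal I:c_2\sigma_t>1/4\}$, with Lebesgue measure $|\mathcal B|$. The first coordinate of $\Gamma_t$ increases at a rate $\gtrsim1$. Hence $\|\tilde y_t-\tilde y_{t'}\|\gtrsim|t-t'|$.

On $E_t\cap E_{t'}$ we have $|Z^\top(\tilde y_t-\tilde y_{t'})|\le2Mc_B\kappa$. By (A.1), there is $c_B'=O_B(1)$ such that

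$$\langle I(E_t\cap E_{t'})\rangle\le\vartheta(\epsilon)\quad\text{whenever }|t-t'|\ge c_B'\kappa/\epsilon .$$

The Cauchy–Schwarz inequality now yields

$$|\mathcal B|^2\lesssim\Big\langle\int_{\mathcal B}I(E_t)\,dt\Big\rangle^2\lesssim\int_{\mathcal B}\int_{\mathcal B}\langle I(E_t\cap E_{t'})\rangle\,dt\,dt'\lesssim\vartheta(\epsilon)|\mathcal B|^2+\frac{c_B'\kappa}{\epsilon}|\mathcal B| .$$

Taking a small fixed $\epsilon$ gives $|\mathcal B|\lesssim_B\kappa$.

*Step 5: the time spent near a censoring point.* Take $L$ so large that $c_2\varepsilon_u\le1/4$. By (A.13), $d\tilde\ell_t/dt\ge1/2$ almost everywhere outside $\mathcal B$, and $|d\tilde\ell_t/dt|\lesssim1$ on $\mathcal B$. For fixed $(X,V)$, the change of variables formula for Lipschitz functions gives

$$\int_{\mathcal I}I(E_t)\,\frac{d\tilde\ell_t}{dt}\,dt\le2c_B\kappa .$$

Hence $\int_{\mathcal I}I(E_t)\,dt\lesssim c_B\kappa+|\mathcal B|$, and so $\int_{\mathcal I}\sigma_t\,dt\lesssim_B\kappa$.

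Integrate (A.13) and use $\varepsilon_u\zeta(u)=\kappa$. This gives $|\tilde\ell_t-\ell_u-(t-u)|\lesssim_B\kappa$. Since $|\tilde\ell_t-\ell_t|\le c_B\kappa$, the lemma follows. ∎

**Lemma A.5.** *For all $\tau\in[u_*,\bar u]$ and all $X$,*

$$E\Big[\,\Big|\chi_\tau(V)-\frac{1-\tau}{1-(V\wedge\tau)}\,e_{V\wedge\tau}\Big|\ \Big|\,X\Big]\lesssim_B\kappa .$$

*Proof.* Fix a value $v$ of $V$ and put $v'=v\wedge\tau$. By the choice of $L$, $|e_u|\le u/4$ for all $u\le\bar u$.

Suppose first that $v<2u_*$. Then $I(v\le\ell_u)=I(v\le u)$ for $u\ge3u_*$. Thus both $\chi_\tau(v)$ and $e_{v'}$ are $O(u_*)$. These values of $v$ contribute $O\{u_*\omega(2u_*)\}$, which is at most $\kappa$ when $r_0$ is small.

Now let $v\ge2u_*$, and put $z=2B\zeta(v')\le v'/4$. Consider $u\in(0,\tau]$.

- If $|u-v|>z$, then both $|e_{v'}|$ and $|e_u|$ are less than $|u-v|$. Indeed, $|e_u|\le z$ when $u\le2v'$. Otherwise $v'=v$ and $|e_u|\le u/4<u-v$.
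- If $|u-v|\le z$, then $u\ge u_*$ and $|u-v'|\le z\le4B\zeta(u\wedge v')$. Lemma A.4 gives $e_u=e_{v'}+O_B(\kappa)$.

It follows that $I(v\le\ell_u)=I(v-e_{v'}\le u)$ outside a set of $u$ of length $O_B(\kappa)$. By (4),

$$J_\tau(v)=\frac{1-v}{1-v+e_{v'}}\,(\tau-v+e_{v'})_++O_B(\kappa),$$

where the first term is read as zero when the positive part vanishes. There are three cases.

1. If $v>\tau+z$, the positive part vanishes and $\ell_\tau<v$. Thus $\chi_\tau(v)=e_\tau+O_B(\kappa)$.
2. If $v<\tau-z$, then $\ell_\tau>v$ and $v'=v$. Direct calculation gives $\chi_\tau(v)=(1-\tau)e_v/(1-v+e_v)+O_B(\kappa)$.
3. If $|v-\tau|\le z$, then $e_{v'}=e_\tau+O_B(\kappa)$ and $J_\tau(v)=(\ell_\tau-v)_++O_B(\kappa)$. Thus $\chi_\tau(v)=e_{v'}+O_B(\kappa)$, while $(1-\tau)/(1-v')=1+O_B(r)$.

Since $r^2\le\kappa$, in each case $\chi_\tau(v)=(1-\tau)e_{v'}/(1-v')+O_B(\kappa)$. ∎

### A.4 Proof of Theorem 1

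Let $\Delta^*$ solve $(\mathcal V\Delta^*)(\tau)=b(\tau)-S(\tau)/(1-\tau)$. It is the sum of the two leading terms in (10). By [A3] and [A4], $\|b(\tau)\|\lesssim\delta^s\tau^{1/3}$. Lemma 1 then gives the stated bound on the bias and, together with (A.5),

$$\phi_\tau(x)\|\Delta^*(\tau)\|\lesssim\zeta(\tau)+\kappa.\tag{A.14}$$

*The representation under $H(\bar u)$.* Put $R(u)=\hat\beta_u-\beta_u-\Delta^*(u)$ for $u\in[u_*,\bar u]$, and $R(u)=0$ for $u<u_*$. Define

$$\tilde e_u=\phi_u(X)\big[Z^\top\{\beta_u+\Delta^*(u)+R(u)\}-Q_u(X)\big].$$

For $u\ge u_*$, (A.2) gives $e_u-\tilde e_u=O_B(\kappa)$. For $u<u_*$, [A4] and (A.14) give $e_u-\tilde e_u=O(u_*)$. When $\tau\ge u_*$, the latter range contributes $O\{u_*\omega(u_*)\}=O(\kappa)$ to $\langle|e_{V\wedge\tau}-\tilde e_{V\wedge\tau}|\rangle$.

By (8) and (9),

$$\Big\langle\frac{Z\,\tilde e_{V\wedge\tau}}{1-(V\wedge\tau)}\Big\rangle=\{\mathcal V(\Delta^*+R)\}(\tau)-b(\tau)=(\mathcal VR)(\tau)-\frac{S(\tau)}{1-\tau}.$$

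Combining this with (A.9) and Lemma A.5 gives $(\mathcal VR)(\tau)=O_B(\kappa)$ on $[u_*,\bar u]$. Below $u_*$ we have $\mathcal VR=0$. Lemma 1 therefore yields

$$\phi_\tau(x)\|R(\tau)\|\lesssim_B\kappa,\qquad\tau\le\bar u.\tag{A.15}$$

From (A.14), (A.15), [A4] and (A.8), there is $c_3\ge1$, not depending on $B$ or $L$, such that

$$|e_u|\le\{c_3+O_B(L^{-\alpha})\}\zeta(u)\le2c_3\zeta(u),\qquad u_*\le u\le\bar u.\tag{A.16}$$

The last inequality holds by the choice of $L$.

*Verification of $H(\bar\tau)$.* By [A4] and (A.2), $F_0(Z^\top\beta_{u_*}|X)=u_*+O\{\zeta(u_*)\}$. By (A.3)–(A.5), (A.7) and Lemma A.2, $\|g_{u_*}(\beta_{u_*})\|\lesssim\zeta(u_*)$. For large $L$, Lemma A.3 applies and gives $|e_{u_*}|\lesssim\zeta(u_*)$. Thus $H(u_*)$ holds if $B$ is large.

Suppose that $H(u)$ holds at a grid point $u$. Then $|e_u|\le2c_3\zeta(u)$ by (A.16). On $[u,u+\eta)$ the error changes by at most $\eta\le\kappa$.

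If $u+\eta\le\bar\tau$, then (A.6) allows us to apply Lemma A.3 at level $u+\eta$, with $\beta^\circ=\hat\beta_u$ and $y\asymp\kappa$. So a minimizer exists at that level, and $|e_{u+\eta}-e_u|\le c_4\kappa$. Here $c_4\ge1$ does not depend on $B$ or $L$.

Since $\kappa\le\zeta(u)$, $H\{(u+\eta)\wedge\bar\tau\}$ holds provided that $B\ge2c_3+c_4$. Induction gives $H(\bar\tau)$. Now (A.15) is (11), because $u_*\le(L+1)\kappa$. The convergence rate follows from (A.14) and (A.15). ∎

### A.5 Proof of Theorem 2

Here $\delta^s=\tau_n$. Put $N=n\delta^p$ and $a=\min(s,p)/\{4(2s+p)\}$. Choose $J\asymp\delta^{-p}$ disjoint balls of radius $2\delta$ in $\mathcal D$, with centers $x_j$. Let $\Psi:R^p\to[0,1]$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two.

For $\varsigma\in\{0,1\}^J$, let $X$ be uniform, $C=\infty$ and

$$T=\theta\sum_j\varsigma_j\Psi\{(X-x_j)/\delta\}+\xi,\qquad\theta=c\tau_n .$$

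Here $\xi$ is standard normal with density $\varphi$ and independent of $X$, and $c\in(0,1]$ is chosen below. The regression functions have bounded Hölder seminorms of order $s$. These laws therefore belong to $\mathcal P$ when $M$ is large.

At $x_j$ the bias vanishes and $(\mathcal V\Delta)(1/2)=2\varphi(0)\Sigma\Delta(1/2)$. Thus $\tilde R_n(x_j)=\tilde\beta(x_j)-\Lambda_j(\varsigma_j)$, where, with $\mathbf e_1=(1,0,\ldots,0)^\top$,

$$\Lambda_j(z)=z\theta\mathbf e_1-\{\varphi(0)N\Sigma\}^{-1}\sum_iK_iZ_i\{I(T_i\le z\theta)-1/2\}.$$

Put

$$D_j=\varphi(0)\mathbf e_1^\top\Sigma\{\Lambda_j(1)-\Lambda_j(0)\}=\varphi(0)\theta-N^{-1}\sum_iK_iI(0<T_i\le\theta).$$

By Bernstein's inequality, with probability tending to one, every ball contains $O(N)$ design points and $\sum_iK_i^2\asymp N$ at every $x_j$. Condition on such a design. Let $P_{j0}$ and $P_{j1}$ be the two possible laws of the responses in ball $j$, and let $\mathcal L_j=dP_{j1}/dP_{j0}$.

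The normal likelihood gives $E_{j0}\mathcal L_j^{-1}\le\exp\{O(N\theta^2)\}\le n^a$ if $c$ is small. Fix such a $c$. By Markov's inequality, $P_{j0}(\mathcal L_j<n^{-2a})\le n^{-a}$.

Under $P_{j0}$, the variance of $D_j$ is of exact order $\theta/N\asymp\tau_n^3/\log n$. The Berry–Esseen error in its normal approximation is $O\{(N\theta)^{-1/2}\}=o(n^{-a})$. Hence, for a small fixed $\epsilon'>0$ and all large $n$, the event $\mathcal A_j=\{|D_j|>\epsilon'\tau_n^{3/2}\}$ satisfies $P_{j0}(\mathcal A_j)\ge2n^{-a}$. It follows that

$$\int_{\mathcal A_j}\min(dP_{j0},dP_{j1})\ge n^{-3a}.$$

Let $\epsilon=\epsilon'/(2\|\Sigma\|)$. On $\mathcal A_j$, no vector lies within $\epsilon\tau_n^{3/2}/\varphi(0)$ of both $\Lambda_j(0)$ and $\Lambda_j(1)$.

Give $\varsigma$ the uniform prior. Its coordinates are independent under the posterior, with odds $\mathcal L_j$. For any estimator, the posterior probability of attaining this accuracy at every $x_j$ is therefore at most

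$$\prod_j\Big\{1-I(\mathcal A_j)\frac{\min(1,\mathcal L_j)}{1+\mathcal L_j}\Big\}.$$

Given the design, the factors are independent. The expectation of the product is thus at most $(1-n^{-3a}/2)^J$, which tends to zero because $3a<p/(2s+p)$. The infimum over $\mathcal P$ is no larger than the prior average, and the theorem follows. ∎

### A.6 Proofs of the corollaries

Let $U_i=F_0(Y_i|X_i)$ and $N_i(u)=d_iI(U_i\le u)$. Direct calculation from (7) gives

$$m_i(t)=\int_{(0,t]}\frac1{1-u}\Big\{dN_i(u)-\frac{I(U_i\ge u)}{1-u}\,du\Big\}.$$

Given $X_i$, the expression in braces is the increment of the usual counting process martingale. Hence $m_i$ is a martingale with total variation $O(1)$ on $(0,\bar\tau]$, and

$$E\{m_i(t)^2|X_i\}=\int_0^t\bar G_{X_i}(u)(1-u)^{-2}\,du .$$

Define

$$W_x(u)=\langle ZZ^\top I(V\ge u)\rangle,\qquad D_{ix}(t)=\int_{(0,t]}W_x(u)^{-1}Z_i\,dm_i(u).$$

Integrals of this form also arise in the local linear hazard fit of Li and Doss (1995).

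**Lemma A.6.** *Fix the law and $\tau\in(0,\bar\tau]$. The difference $\mathcal V_x^{-1}[Z_im_i](\tau)-D_{ix}(\tau)/\lambda_\tau(x)$ has mean zero given $X_i$. Its conditional second moment tends to zero as $\delta\to0$, uniformly over $x,X_i\in\mathcal D$ with $\|X_i-x\|\le\delta$.*

*Proof.* Both terms are centered, the first because expectation commutes with the Neumann series in the proof of Lemma 1.

Each $Q_u$ is continuous by [A4]. By (A.2), $\log\phi_u(\cdot)$ is the uniform limit of $-\log\{(Q_u-Q_{u-h})/h\}$ as $h\downarrow0$, so it is continuous too. With [A3], this shows that $\log\phi$ is uniformly continuous on $[\epsilon,\bar\tau]\times\mathcal D$ for each $\epsilon>0$.

Fubini's theorem gives $\langle ZZ^\top D_{ix}(V\wedge t)\rangle=\int_{(0,t]}W_x\,dD_{ix}=Z_im_i(t)$. Therefore

$$\mathcal V_x[D_{ix}/\lambda_\cdot(x)](t)-Z_im_i(t)=\Big\langle\Big\{\frac{\phi_{V\wedge t}(X)}{\phi_{V\wedge t}(x)}-1\Big\}ZZ^\top D_{ix}(V\wedge t)\Big\rangle .$$

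The part with $V\wedge t\ge\epsilon$ tends to zero uniformly. The remaining part is $O\{\sup_{u\le\epsilon}\|D_{ix}(u)\|\}=O\{\epsilon+N_i(\epsilon)\}$, and this bound has conditional second moment $O(\epsilon)$. Apply Lemma 1, let $\delta\to0$, and then let $\epsilon\to0$. ∎

Let $x_0$ be regular, and suppose that $\|x-x_0\|\le\delta\to0$. The Lebesgue point property and monotonicity in $u$ imply that

$$W_x(u)\to f_X(x_0)\bar G_{x_0}(u)\Sigma\tag{A.17}$$

at every continuity point $u\le\bar\tau$ of $\bar G_{x_0}$, uniformly over such $x$. Let $\tilde W_x$ be defined as $W_x$ with $K^2$ in place of $K$. Then (A.17) also holds for $\tilde W_x$, with $\tilde\Sigma$ in place of $\Sigma$.

**Proof of Corollary 1.** By Theorem 1 and Lemma A.6, the normalized error equals

$$-\lambda_\tau(x)^{-1}(n\delta^p)^{-1/2}\sum_iK_iD_{ix}(\tau)+o_p(1).$$

The covariance matrix of the leading term is

$$\lambda_\tau(x)^{-2}\int_0^\tau W_x(u)^{-1}\tilde W_x(u)W_x(u)^{-1}\frac{du}{(1-u)^2}.$$

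By (A.17) and bounded convergence, it tends to the stated matrix. The summands are independent, centered and uniformly $O\{(n\delta^p)^{-1/2}\}$, so Lindeberg's theorem applies. ∎

**Proof of Corollary 2.** The bandwidth conditions give $\delta^s+\kappa_n=o(n^{-1/2})$. Theorem 1, Lemma A.6 and the Cauchy–Schwarz inequality then give $\hat\theta_\tau-\theta_\tau=-n^{-1}\sum_i\iota_{ni}+o_p(n^{-1/2})$, where

$$\iota_{ni}=\delta^{-p}\int_{\mathcal D}K\Big(\frac{X_i-x}{\delta}\Big)\frac{\psi(x)}{\lambda_\tau(x)}\,\mathbf e_1^\top D_{ix}(\tau)\,dx .$$

These variables are independent, centered and uniformly bounded.

Almost surely, $X_i$ is regular and is a Lebesgue point of $\psi$. The only possible jump of $m_i$ is at $F_0(T_i|X_i)$, which is almost surely a continuity point of $\bar G_{X_i}$. Substitute $x=X_i-\delta z$, and use (A.17), the continuity of $\lambda_\tau$ and the identity $\mathbf e_1^\top\Sigma^{-1}\int K\mu=1$. This gives

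$$\iota_{ni}\to\iota_i=\frac{\psi(X_i)}{f_X(X_i)\lambda_\tau(X_i)}\int_{(0,\tau]}\frac{dm_i(u)}{\bar G_{X_i}(u)}$$

almost surely, and hence in $L^2$. Therefore $n^{-1/2}\sum_i(\iota_{ni}-\iota_i)=o_p(1)$. The variance of $\iota_i$ is the integral in the statement, and the central limit theorem completes the proof. ∎
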